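\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\letkp}{\ensuremath{\mathit{LET}_K^+}}
\newcommand{\letfp}{\ensuremath{\mathit{LET}_F^+}}
\newcommand{\fde}{\ensuremath{\mathit{FDE}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Approximate paraconsistent and paracomplete probabilities:\\ Stable and unstable logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Completeness theorems identify the probability functions of a logic, given by axioms, with the functions induced by measures. We determine when this identification survives small errors. An $\eps$-probability is a normalized and monotone assignment that satisfies additivity up to $\eps$. For every logic whose conjunction and disjunction form a distributive lattice, exactly one of two things happens. Either every $\eps$-probability is within $O(\eps\log(1/\eps))$ of a probability function (the logic is \emph{stable}), or for each $\eps>0$ some $\eps$-probability is at distance at least $\frac12-\eps$ from all of them. The second case occurs precisely when the logic admits a quantitative form of the preface or the lottery paradox. G\"odel--Dummett logic attains the rate in the first case. For logics given by a finite matrix with standard conjunction and disjunction, stability is decidable, and the worst distance over $n$ variables is either $O(\eps)$ or, for large $n$, of exact order $\min\{1,\eps\log n\}$. The six-valued logic \letkp\ is stable. Its implication-free fragment, \fde, $K_3$, $LP$ and intuitionistic logic are not.
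\end{abstract}

\section{Introduction}

Probability can be attached to a logic in two ways. Following Carnap~\cite{carnap}, one may assign numbers to sentences and constrain them by axioms. Following Kolmogorov, one may take a measure on a space of states and give each sentence the measure of its extension. For classical logic the two methods agree.

Weatherson~\cite{weatherson} stated the axioms for any logic with conjunction and disjunction. Theorems receive the value $1$, formulas that entail everything receive $0$, consequence does not decrease probability, and
\[
p(\varphi)+p(\psi)=p(\varphi\land\psi)+p(\varphi\lor\psi).
\]
Paris~\cite{paris} showed that, when $\land$ and $\lor$ behave in the standard way, such axioms characterize the assignments that are immune to Dutch books. Paraconsistent probabilities were studied along these lines by Bueno-Soler and Carnielli~\cite{bueno}. Klein, Majer and Rafiee Rad~\cite{klein}, after Dunn~\cite{dunn}, proved the agreement of the two methods for the Belnap--Dunn logic \fde. Recently, Borja Mac\'ias, Coniglio and Hern\'andez-Tello~\cite{borja} did the same for the logic of evidence and truth \letkp\ of~\cite{coniglio}. They argue that \letkp, which expands both \fde\ and classical logic, is an especially suitable basis for probability with gaps and gluts.

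Exact completeness cannot decide whether one of these logics is a better basis than another, since it holds for all of them. It also concerns only agents who obey the axioms with infinite precision. Degrees of belief that are elicited, estimated or rounded obey them up to some error $\eps$, and we need to know whether they are then close to those of a measure. Their distance from the nearest probability function is the loss, per unit of stake, that a Dutch book can force on the agent. This is a familiar measure of incoherence, studied by Schervish, Seidenfeld and Kadane~\cite{ssk} and by De Bona and Finger~\cite{debona}.

For classical logic, a theorem of Kalton and Roberts~\cite{kr} bounds the distance by a constant multiple of $\eps$, however large the language. The constant has since been improved~\cite{feige,ho}. Outside Boolean algebras, Badora, Kochanek and Przebieracz~\cite{badora} studied approximate lattice homomorphisms, and Kania~\cite{kania} applied the theorem to the Boolean blocks of an orthomodular lattice. We know of no published answer for the non-classical probabilities mentioned above.

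In this paper we show that the answer depends on the logic, and that the possibilities are far apart. Theorem~\ref{thm:dichotomy} applies to every logic in which $\land$ and $\lor$ form a distributive lattice. Either the worst distance is $O(\eps\log(1/\eps))$, or it is at least $1/2$ for every $\eps>0$. Thus a single bound below $1/2$, at a single precision, already yields an almost linear bound at all precisions. The only obstructions are forms of the paradoxes of the preface~\cite{makinson} and the lottery~\cite{kyburg}. Theorem~\ref{thm:finite} treats finite matrices with standard $\land$ and $\lor$. It decides the alternative from the truth tables and gives the exact dependence on the number of variables.

In particular, \letkp\ is stable, while \fde\ is as unstable as it can be. An \fde-agent may satisfy additivity to any prescribed positive tolerance, although no probability function approximates her beliefs appreciably better than the constant $1/2$. Further axioms on boundedly many formulas do not help (Corollary~\ref{cor:local}). This supports the preference for \letkp\ expressed in~\cite{borja}. It also shows that the advantage comes from the implication, since the reliability operator alone does not provide it.

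We proceed as follows. Section~\ref{sec:prelim} defines the two kinds of error. Section~\ref{sec:examples} compares \letkp\ with \fde. Section~\ref{sec:dichotomy} proves the general dichotomy and shows that its rate is optimal. Section~\ref{sec:finite} classifies the finite-valued logics, and Section~\ref{sec:final} mentions some open questions.

\section{Probability functions and their approximations}\label{sec:prelim}

A logic is a structural Tarskian consequence relation $\vdash$ over variables $\mathsf p_1,\mathsf p_2,\ldots$, with $\mathsf p_1\nvdash\mathsf p_2$. By a \emph{lattice} we always mean a bounded distributive lattice with $0\ne1$, and sublattices contain the bounds. Logarithms are to base $2$, and $[N]=\{1,\ldots,N\}$.

\subsection{Syntactical error}

\begin{definition}\textbf{(Lattice of events)}
A logic is \emph{distributive} if its formulas modulo interderivability, ordered by $\vdash$, have meets and joins given by connectives $\land$ and $\lor$ which distribute over each other. Its \emph{lattice of events} $\LL$ consists of these classes, with a new top if there are no theorems and a new bottom if no formula entails every formula. The sublattice $\LL_n$ consists of the bounds and the classes of formulas in $\mathsf p_1,\ldots,\mathsf p_n$.
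\end{definition}

\begin{definition}\textbf{($\eps$-probability)}
A real function $g$ on a lattice $L$ is \emph{$\eps$-modular} if
\[
|g(A)+g(B)-g(A\land B)-g(A\lor B)|\le\eps\qquad\text{for all }A,B\in L,
\]
and \emph{modular} if this holds with $\eps=0$. An \emph{$\eps$-probability} is a monotone $\eps$-modular function $f$ with $f(0)=0$ and $f(1)=1$. A \emph{probability function} is a $0$-probability.
\end{definition}

On $\LL$ the probability functions are exactly Weatherson's. Notice that only additivity has been relaxed.

\subsection{Semantical error}

A \emph{state} of $L$ is a prime filter. We order the set $X$ of states by inclusion and identify each event $A\in L$ with the set of states containing it. Then the lattice operations are $\cap$ and $\cup$, and the bounds are $\emptyset$ and $X$. The states of a sublattice are the traces of the states of $L$.

If $L$ is finite, its events are all the up-sets of $X$. The modular functions are then those of the form $A\mapsto c+\sum_{x\in A}c_x$, and the probability functions are those induced by probability measures on $X$. The \emph{height} of $X$ is the largest number of states in a chain.

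\begin{definition}\textbf{(Stability)}
For an $\eps$-probability $f$ on $L$, let $d(f)=\inf_p\sup_{A}|f(A)-p(A)|$, where $p$ ranges over the probability functions. Let
\[
\omega_L(\eps)=\sup\{d(f): f\text{ is an $\eps$-probability on }L\}.
\]
The lattice is \emph{stable} if $\omega_L(\eps)\to0$ as $\eps\to0$. A distributive logic is stable if $\LL$ is.
\end{definition}

\begin{obs}\label{obs:book}
Finitely generated sublattices are finite. By compactness of $[0,1]^L$, it follows that $d(f)$ is the supremum of $d(f|_{L'})$ over the finite sublattices $L'$. The minimax theorem, applied in each $L'$, gives
\[
d(f)=\sup\Big\{\sum_i s_if(A_i)-\max_{x\in X}\sum_i s_i1_{A_i}(x)\ :\ \sum_i|s_i|\le1\Big\},
\]
where the sums are finite. The first sum is the \emph{price} of a book with stakes $s_i$, the second is its \emph{payoff} at $x$, and the whole expression is its \emph{sure loss}.
\end{obs}

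A \emph{random event} $\bA$ is a random element of $L$ with finitely many values. Its \emph{mean} is the monotone function $m(x)=\Pr(x\in\bA)$. On a finite lattice, the expectation of a modular function depends only on the mean. For finite $L$ we put
\[
I_f(m)=\int_0^1f(\{m>t\})\,dt .
\]

\begin{lemma}\label{lem:choquet}
Let $f$ be an $\eps$-probability on a finite lattice.
\begin{enumerate}
\item If $|\EE f(\bA)-I_f(m)|\le\kappa$ for every random event $\bA$, where $m$ is its mean, then $d(f)\le2\kappa$.
\item If $f$ is uniformly within $M$ of a modular function, then $d(f)\le4M$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take a book whose positive and negative stakes have absolute totals $s^+$ and $s^-$, with $s^++s^-\le1$. Its maximal payoff $c$ lies in $[-s^-,s^+]$. Add a stake $-c$ on $X$. Now the payoff is nowhere positive, the price is the original sure loss, and each total is at most $1$. Complete each total to $1$ by a stake on $\emptyset$. The positive and the negative stakes then define random events $\bA$ and $\bB$ with means $m\le m'$. The sure loss is
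\[
\EE f(\bA)-\EE f(\bB)\le I_f(m)-I_f(m')+2\kappa\le2\kappa .
\]
2. For $t$ uniform in $[0,1)$, the random event $\{m>t\}$ has mean $m$. So item 1 applies with $\kappa=2M$.
\end{proof}

We use the theorem of Kalton and Roberts~\cite{kr} in the following form: \emph{an $\eps$-modular function on a finite Boolean algebra is uniformly within $45\eps$ of a modular function.} Applying it layer by layer gives a first bound.

\begin{lemma}\label{lem:height}
If $L$ is finite and $X$ has height $h$, then $\omega_L(\eps)\le184h\eps$.
\end{lemma}

\begin{proof}
Let $U_0=\emptyset$, and obtain $U_i$ by adding to $U_{i-1}$ the maximal states outside it. Then $U_h=X$ and each interval $[U_{i-1},U_i]$ is Boolean. The map $A\mapsto A_i=(A\cap U_i)\cup U_{i-1}$ is a homomorphism onto that interval. Apply $\eps$-modularity to $A\cap U_i$ and $U_{i-1}$, and sum over $i$:
\[
\Big|f(A)-\sum_{i=1}^h\big(f(A_i)-f(U_{i-1})\big)\Big|\le h\eps .
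\]
Each summand is within $45\eps$ of a modular function of $A$. Now use Lemma~\ref{lem:choquet}(2) with $M=46h\eps$.
\end{proof}

\section{The logics \texorpdfstring{\letkp\ and \fde}{LETK+ and FDE}}\label{sec:examples}

The matrix of \letkp\ has the values $\mathsf F<\mathsf f<\mathsf n,\mathsf b<\mathsf t<\mathsf T$, with $\mathsf n$ and $\mathsf b$ incomparable and with $\mathsf b,\mathsf t,\mathsf T$ designated~\cite{coniglio,borja}. Conjunction and disjunction are meet and join. Negation exchanges $\mathsf T$ with $\mathsf F$ and $\mathsf t$ with $\mathsf f$, and fixes $\mathsf n$ and $\mathsf b$. The reliability operator $\circ$ sends $\mathsf T,\mathsf F$ to $\mathsf T$ and the other values to $\mathsf F$. An implication is undesignated exactly when its antecedent is designated and its consequent is not.

Dropping $\to$ gives \letfp. Dropping $\circ$, $\mathsf T$ and $\mathsf F$ as well gives \fde. Its submatrices $\{\mathsf f,\mathsf n,\mathsf t\}$ and $\{\mathsf f,\mathsf b,\mathsf t\}$ give $K_3$ and $LP$.

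\begin{proposition}\label{prop:letk}
For \letkp, both $\omega_{\LL}(\eps)$ and all $\omega_{\LL_n}(\eps)$ are at most $184\eps$.
\end{proposition}

\begin{proof}
The formula $\varphi\to(\varphi\land\neg\varphi\land{\circ}\varphi)$ is designated exactly when $\varphi$ is not. Hence each $\LL_n$ is a finite Boolean algebra, and $h=1$. Apply Lemma~\ref{lem:height} and Observation~\ref{obs:book}.
\end{proof}

Each coordinate of the three- and six-dimensional translations of $f$ in~\cite{borja} is, up to a constant, a signed sum of at most three values of $f$. So these translations are within $3\cdot184\eps$ of exact twist and six-valued probability functions.

The situation in \fde\ is very different, because of the following configuration.

\begin{definition}\textbf{(Cube)}
An \emph{$N$-cube} in a lattice is a family of states $x_S$, for $S\subseteq[N]$, such that $x_S\le x_T$ whenever $S\subseteq T$, and $x_{\{i\}}\not\le x_{[N]\setminus\{i\}}$ for every $i$.
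\end{definition}

The logarithmic weight in the next proof is adapted from Alekseev's lower bound for selection networks (see~\cite[Section~5.3.4]{knuth}).

\begin{proposition}\label{prop:cube}
If $L$ has an $N$-cube, $N\ge4$ and $t=\lfloor\sqrt N\rfloor$, then
\[
\omega_L(\eps)\ge\tfrac12\big(1-\tfrac1t\big)\min\{1,\eps\log t\}.
\]
\end{proposition}

\begin{proof}
Put $r(A)=\min\{|S|:x_S\in A\}$, with $\min\emptyset=\infty$. If $x_S\in A$ and $x_T\in B$, then $x_{S\cup T}\in A\cap B$. So, when $r(A)\le r(B)$,
\[
r(A\cup B)=r(A)\qquad\text{and}\qquad r(B)\le r(A\cap B)\le2r(B).
\]
Let $\ell(r)$ be $1$ for $r\le1$, be $1-\log r/\log t$ for $1\le r\le t$, and be $0$ for $r\ge t$. This function is nonincreasing and $\ell(2r)\ge\ell(r)-1/\log t$. Therefore $f(A)=\ell(r(A))$ is a $(1/\log t)$-probability.

Choose an event $A_i$ containing $x_{\{i\}}$ and omitting $x_{[N]\setminus\{i\}}$. Then $x_S\in A_i$ if and only if $i\in S$. Let $Q$ be the event that at least $t$ of the $A_i$ hold. We have $f(A_i)=1$ and $f(Q)=0$.

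Let $p$ be the point mass at some $x_S$ with $|S|=t-1$, and let $\lambda=\min\{1,\eps\log t\}$. Then $\lambda f+(1-\lambda)p$ is an $\eps$-probability. Stake $1/(2N)$ on each $A_i$ and $-1/2$ on $Q$. The maximal payoff is $(t-1)/(2N)$, which is also the price under $p$. The price under $f$ is $1/2$. So the sure loss of the mixture is $\frac\lambda2\big(1-\frac{t-1}N\big)\ge\frac\lambda2\big(1-\frac1t\big)$.
\end{proof}

\begin{corollary}\label{cor:fde}
For \fde, $K_3$, $LP$, \letfp\ and intuitionistic logic, $\omega_\LL(\eps)\ge1/2$ for all $\eps>0$. For \fde\ equality holds.
\end{corollary}

\begin{proof}
The operations $\land,\lor,\neg,\circ$ are monotone for the order $\mathsf n\sqsubset\mathsf t,\mathsf f\sqsubset\mathsf b$, in which $\mathsf T$ and $\mathsf F$ are isolated. The designated values form an up-set of this order. For $S\subseteq[N]$, give $\mathsf p_i$ the value $\mathsf t$ if $i\in S$ and $\mathsf n$ otherwise; in $LP$ use $\mathsf b$ and $\mathsf f$. The resulting states form an $N$-cube. For intuitionistic logic, use the Kripke model on the subsets of $[N]$ in which $S$ forces $\mathsf p_i$ when $i\in S$. Now let $N\to\infty$.

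In \fde, giving every formula the value $1/2$ defines a probability function. Hence $d(f)\le1/2$ for every $f$.
\end{proof}

\begin{example}\label{ex:preface}\textbf{[The Preface]}
An author who reasons in \fde\ makes $t^2$ atomic claims. Her confidence in a sentence decreases with the logarithm of the number of her claims needed to derive it, as in the function $f$ above. She is certain of each claim, and has no confidence that even $t$ of them hold. Still, she respects consequence exactly and never violates additivity by more than $1/\log t$. By Proposition~\ref{prop:letk}, for large $t$ she cannot extend these beliefs to the language of \letkp\ without an error bounded away from zero.
\end{example}

\section{Stability in arbitrary distributive logics}\label{sec:dichotomy}

In this section $L$ is any lattice, finite or infinite.

\subsection{Prefaces and lotteries}

\begin{definition}\textbf{(Preface and lottery)}
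A random event $\bA$ is \emph{$\delta$-sparse over} $Q\in L$ if it always contains $Q$ and its mean is at most $\delta$ outside $Q$. For $0<\gamma<1/2$, a \emph{$\gamma$-preface} consists of a $\gamma$-probability $f$, an event $Q$ and a random event $\bA$ that is $\gamma$-sparse over $Q$, such that
\[
f(Q)=0\qquad\text{and}\qquad\EE f(\bA)\ge1-\gamma .
\]
A \emph{$\gamma$-lottery} is a $\gamma$-preface in the order dual of $L$.
\end{definition}

The $\eps$-probabilities of the dual are the functions $1-f$, where $f$ is an $\eps$-probability on $L$, and this correspondence preserves $d$. In a preface, the agent is nearly sure of a typical member of a list, yet rejects an event outside which few members hold. In a lottery, she nearly rejects a typical member, yet accepts an event inside which almost all hold.

\begin{example}\textbf{[The Preface, cont.]}
Let $t>4$, and let $Q$ say that at least $t$ of the claims in Example~\ref{ex:preface} hold. The disjunction of $Q$ with a uniformly chosen claim is $(1/t)$-sparse over $Q$. This gives a $(1/\log t)$-preface.
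\end{example}

\begin{obs}\label{obs:preface}
In a $\gamma$-preface, $d(f)\ge\frac12-\gamma$. Indeed, stake $\frac12\Pr(\bA=A)$ on each $A$ and $-\frac12$ on $Q$. The price is at least $(1-\gamma)/2$ and the payoff is at most $\gamma/2$.
\end{obs}

The next lemma is the main step. It shows that Bayesian conditioning turns even a slight overconfidence in a very sparse event into a preface.

\begin{lemma}\label{lem:conditioning}
Suppose that $L$ has no $\gamma$-preface. For $0<\eps\le1/2$ put
\[
J=\left\lceil\frac{\log(1/\eps)}{\log(1+\gamma/2)}\right\rceil,\qquad\delta=\gamma2^{-J}.
\]
If $f$ is an $\eps$-probability and $\bA$ is $\delta$-sparse over $Q$, then $\EE f(\bA)\le f(Q)+4\eps/\gamma$.
\end{lemma}

\begin{proof}
Let $\bA_j$ be the union of $2^j$ independent copies of $\bA$, and let $s_j=\EE f(\bA_j)-f(Q)$. These numbers are nondecreasing and at most $1$. Suppose that $s_0>4\eps/\gamma$. Since $s_0(1+\gamma/2)^J>1$, there is $j<J$ with $s_{j+1}\le(1+\gamma/2)s_j$.

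For each value $B$ of $\bA_j$ put
\[
t(B)=f(B)-f(Q),\qquad r(B)=\EE f(\bA_j\cap B)-f(Q).
\]
Thus $0\le r(B)\le t(B)$. The average of $t$ is $s_j$. By $\eps$-modularity for two independent copies of $\bA_j$, the average of $r$ is at least $2s_j-s_{j+1}-\eps\ge(1-\gamma/2)s_j-\eps$.

Some $B$ satisfies both $t(B)\ge\eps/\gamma$ and $r(B)\ge(1-\gamma)t(B)$. Otherwise $r(B)\le(1-\gamma)t(B)+\eps$ for every $B$, and averaging gives $s_j\le4\eps/\gamma$, contrary to $s_j\ge s_0$. For such a $B$ define
\[
f'(C)=\frac{f((C\cup Q)\cap B)-f(Q)}{t(B)}\qquad(C\in L).
\]
The map $C\mapsto(C\cup Q)\cap B$ is a homomorphism onto $[Q,B]$, and $\eps/t(B)\le\gamma$. So $f'$ is a $\gamma$-probability. Moreover, $f'(Q)=0$ and $\EE f'(\bA_j)=r(B)/t(B)\ge1-\gamma$. Since $\bA_j$ is $2^j\delta$-sparse over $Q$ and $2^j\delta\le\gamma$, we have a $\gamma$-preface, a contradiction.
\end{proof}

\subsection{The dichotomy}

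To reduce arbitrary random events to sparse ones we use Ar\i kan's polarization process for the erasure channel~\cite{arikan}. Given $\bA$ and a word $w$ in the letters $\land,\lor$, define $\bA_w$ recursively. The empty word gives $\bA$. The events $\bA_{w\land}$ and $\bA_{w\lor}$ are the intersection and the union of two independent copies of $\bA_w$.

If $\bA$ has mean $m$, then $\bA_w$ has mean $\pi_w(m)$, where $\pi_w$ is the corresponding composition of the maps $z^2$ and $2z-z^2$. Each $\pi_w$ is an increasing bijection of $[0,1]$. Put $\rho=\sqrt3/2$. The second item below is standard in coding theory.

\begin{lemma}\label{lem:polar}
Let $w$ be a uniformly random word of length $k$.
\begin{enumerate}
\item If $g$ is $\eps$-modular, then $|\EE_w\EE g(\bA_w)-\EE g(\bA)|\le k\eps/2$.
\item For $z\in[0,1]$, we have $\EE_w\pi_w(z)=z$ and $\EE_w\sqrt{\pi_w(z)(1-\pi_w(z))}\le\rho^k/2$.
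\end{enumerate}
\end{lemma}

\begin{proof}
Use induction on $k$. For item 1, $|\EE g(\bA_{w\land})+\EE g(\bA_{w\lor})-2\EE g(\bA_w)|\le\eps$. For item 2, the values $y=z^2$ and $y=2z-z^2$ have average $z$. The average of $\sqrt{y(1-y)}$ over them is
\[
\tfrac12\sqrt{z(1-z)}\Big(\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\Big)\le\rho\sqrt{z(1-z)},
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For every bounded distributive lattice $L$, and hence for every distributive logic, exactly one of the following holds.
\begin{enumerate}
\item There is $C$ such that $\omega_L(\eps)\le C\eps\log(1/\eps)$ for all $0<\eps\le1/2$.
\item $\omega_L(\eps)\ge1/2$ for all $\eps>0$.
\end{enumerate}
The second case holds if and only if, for every $\gamma\in(0,1/2)$, $L$ has a $\gamma$-preface or a $\gamma$-lottery. If it has neither for some $\gamma$, then $C$ depends only on $\gamma$.
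\end{theorem}

\begin{proof}
The cases are incompatible. If there is a preface or a lottery for every $\gamma$, then Observation~\ref{obs:preface} gives case 2, by letting $\gamma\to0$.

Suppose there is neither for some $\gamma$. Let $f$ be an $\eps$-probability, and take $\delta$ from Lemma~\ref{lem:conditioning}. Fix a finite sublattice and a random event $\bA$ in it, with mean $m$. For a word $w$ of length $k$, put $Q_w=\{\pi_w(m)>\delta\}$. Then $\bA_w\cup Q_w$ is $\delta$-sparse over $Q_w$. Monotonicity and Lemmas~\ref{lem:conditioning} and~\ref{lem:polar}(1) give
\begin{equation}\label{eq:upper}
\EE f(\bA)\le\EE_wf(Q_w)+4\eps/\gamma+k\eps/2 .
\end{equation}

For each value $z$ of $m$, let $c_z=f(\{m\ge z\})-f(\{m>z\})$. These numbers are nonnegative and sum to $1$. By telescoping,
\[
I_f(m)=\sum_zc_z\,z,\qquad\EE_wf(Q_w)=\sum_zc_z\Pr{}_w(\pi_w(z)>\delta).
\]
If $\delta<y\le1$, then $1\le y+\sqrt{y(1-y)/\delta}$. Hence Lemma~\ref{lem:polar}(2) yields $\Pr_w(\pi_w(z)>\delta)\le z+\rho^k/(2\sqrt\delta)$. Choose the least $k\ge0$ with $\rho^k/(2\sqrt\delta)\le\eps$. Since $\log(1/\delta)=O_\gamma(\log(1/\eps))$, we have $k=O_\gamma(\log(1/\eps))$. By~\eqref{eq:upper},
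\[
\EE f(\bA)-I_f(m)\le\kappa,\qquad\text{where }\kappa=(1+4/\gamma+k/2)\eps .
\]

Apply the same argument to $1-f$ on the dual lattice, which has no $\gamma$-preface either. There $\bA$ has mean $1-m$, and the integral becomes $\int_0^1\big(1-f(\{m\ge1-t\})\big)\,dt=1-I_f(m)$. We obtain $I_f(m)-\EE f(\bA)\le\kappa$. Lemma~\ref{lem:choquet}(1) and Observation~\ref{obs:book} now give $d(f)\le2\kappa$.
\end{proof}

\subsection{G\"odel--Dummett logic}

The logic $LC$ extends intuitionistic logic by the schema $(\varphi\to\psi)\lor(\psi\to\varphi)$. It is well known that each of its lattices $\LL_n$ is finite, and that the states above any given state form a chain. We show that $LC$ is stable and needs the logarithm in Theorem~\ref{thm:dichotomy}.

The proof follows the method of Kalton and Roberts of recombining sets along an expander. To keep the pieces upward closed, we use an argument of Feldman, Friedman and Pippenger~\cite{ffp}.

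\begin{lemma}\label{lem:online}
Let $K\ge1$. Suppose that in a finite bipartite graph every set $S$ of at most $2K$ left vertices has a neighbourhood $\Gamma(S)$ of size at least $2|S|$. Then there is a rule that matches any sequence of at most $K$ distinct left vertices to distinct neighbours, one at a time, without changing earlier choices.
\end{lemma}

\begin{proof}
Let $I$ and $J$ be the left and right vertices already matched. We keep the submodular function $\sigma(S)=|\Gamma(S)\setminus J|-|S\setminus I|$ nonnegative on sets of size at most $2K$. Call such a set critical if $\sigma(S)=0$. Since $\sigma(S)\ge|S|-K$, critical sets have size at most $K$. By submodularity they are closed under unions.

Given a new vertex $v$, let $S$ be the largest critical set omitting $v$. As $\sigma(S\cup\{v\})\ge0$, some neighbour of $v$ lies outside $J\cup\Gamma(S)$. Match $v$ to it. This lowers $\sigma$ by at most $1$, and does not lower it on any critical set.
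\end{proof}

\begin{proposition}\label{prop:lc}
For $LC$, $\omega_\LL(\eps)=\Theta(\eps\log(1/\eps))$ as $\eps\to0$.
\end{proposition}

\begin{proof}
For the upper bound we exclude prefaces and lotteries for small $\gamma$. Each of them restricts to some $\LL_n$, so we work there.

\emph{Prefaces.} Each state of $X\setminus Q$ lies below exactly one maximal state of $X\setminus Q$. This partitions $X\setminus Q$ into blocks, and $\bA$ meets a block exactly when it contains its greatest element. Let $\bA^*$ be the union of $Q$ with the blocks that meet $\bA$. It contains $\bA$ and is $\gamma$-sparse over $Q$. The unions of $Q$ with sets of blocks are events forming a Boolean algebra, on which $f$ is a $\gamma$-probability. By Lemma~\ref{lem:height}, $1-\gamma\le\EE f(\bA^*)\le185\gamma$. This fails for small $\gamma$.

\emph{Lotteries.} Pass to the dual and delete the states of $Q$. We get a finite poset $Y$ in which the elements below any point form a chain. On its up-sets we have a $\gamma$-probability $f$ and a random event with mean at most $\gamma$ and $\EE f\ge1-\gamma$. Approximate its distribution by a rational one. For arbitrarily large even $N$, this gives up-sets $A_1,\ldots,A_N$ with $\sum_if(A_i)\ge(1-2\gamma)N$, such that each point lies in at most $2\gamma N$ of them.

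There are constants $r$ and $c>0$ such that, for all large even $N$, some bipartite graph has $N$ left vertices of degree at most $r$, has $N/2$ right vertices, and satisfies $|\Gamma(S)|\ge2|S|$ for all left sets with $|S|\le cN$ (see~\cite{hlw}). For $\gamma<c/5$ and large $N$, Lemma~\ref{lem:online} applies with $K=\lceil2\gamma N\rceil$.

Given $y\in Y$, ascend the chain ending at $y$. Present the index $i$ to the matching rule when $A_i$ is first entered, breaking ties by the order of the indices. For each edge $ij$, let $A_{ij}$ be the set of points $y$ for which $i$ is matched to $j$. If $y\le y'$, the sequence for $y$ is an initial segment of that for $y'$. So $A_{ij}$ is an up-set. Both $A_i=\bigcup_jA_{ij}$ and $B_j=\bigcup_iA_{ij}$ are disjoint unions. Hence
\[
(1-2\gamma)N\le\sum_{ij}f(A_{ij})+rN\gamma\le\sum_jf(B_j)+2rN\gamma\le N/2+2rN\gamma ,
\]
which fails for small $\gamma$.

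\emph{Lower bound.} We use the near-affinity of entropy, the idea behind Ribe's example~\cite{ribe}. Fix $N\ge3$. Take $N$ linear Kripke models with $N-1$ nodes each, such that all the nodes force different subsets of $\{\mathsf p_1,\ldots,\mathsf p_n\}$, for a suitable $n$. The theories of their nodes form $N$ disjoint chains of states of $\LL_n$, each of which is an up-set.

For $A\in\LL$, let $a_i\in\{0,\ldots,N-1\}$ count the nodes of the $i$th model at which $A$ holds. Let $\nu_A$ be the empirical distribution of $a_1,\ldots,a_N$, let $H$ denote entropy, and put
\[
f(A)=\frac{\sum_ia_i}{N(N-1)}+\frac{H(\nu_A)}{2N\log N}.
\]
Changing one $a_i$ changes $H(\nu_A)$ by at most $(\log N+\log e)/N\le2(\log N)/N$. So $f$ is monotone, and it is clearly normalized. Furthermore, $\nu_A+\nu_B=\nu_{A\cap B}+\nu_{A\cup B}$, and
\[
0\le2H\big(\tfrac{\nu+\nu'}2\big)-H(\nu)-H(\nu')\le2
\]
for all distributions $\nu,\nu'$. Thus $f$ is an $\eps_N$-probability with $\eps_N=1/(N\log N)$.

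Let $j$ be uniform in $\{0,\ldots,N-1\}$. Form two random unions of final segments of our chains, one with $a_i=j$ and the other with $a_i=(i+j)\bmod N$. They have the same mean, and their entropies are $0$ and $\log N$. Staking half the difference of their distributions gives $\omega_\LL(\eps_N)\ge1/(4N)$. The least $N$ with $\eps_N\le\eps$ is $O\big(1/(\eps\log(1/\eps))\big)$, and the bound follows.
\end{proof}

\section{Finite-valued logics}\label{sec:finite}

\subsection{A bound for finite lattices}

We first replace the factor $h$ in Lemma~\ref{lem:height} by a logarithmic one. We use the theorem of Ajtai, Koml\'os and Szemer\'edi~\cite{aks} that $N$ inputs can be sorted by a network of $O(N\log N)$ comparators. In this subsection $\delta=1/100$ and implicit constants are absolute.

\begin{lemma}\label{lem:sorting}
Let $L$ be finite with $s$ states, and let $g$ be $\eps$-modular with $|g|\le M$. If $\bA$ is $\delta$-sparse over $Q$, then
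\[
|\EE g(\bA)-g(Q)|\le6\delta M+O(\eps\log\log4s).
\]
\end{lemma}

\begin{proof}
Take $N=\lceil\delta^{-2}\ln(s/\delta)\rceil$ independent copies of $\bA$. Pass them through a sorting network in which each comparator replaces two events by their intersection and their union. Checking one state at a time shows that the outputs are the events $T_j$ that at least $j$ copies hold, for $j\in[N]$. The average of $g$ changes by $O(\eps\log N)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every state outside $Q$ lies in fewer than $2\delta N$ copies. In that case $T_j=Q$ for $j\ge2\delta N$, so the average of the $g(T_j)$ is within $4\delta M$ of $g(Q)$. In every case it is within $2M$. Take expectations.
\end{proof}

\begin{proposition}\label{prop:loglog}
If $L$ is finite, with $s$ states and height $h$, then $\omega_L(\eps)=O\big(\eps(\log2h+\log\log4s)\big)$.
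\end{proposition}

\begin{proof}
Subtract from a given $\eps$-probability a nearest modular function. Call the difference $g$, and let $M=\max|g|$. By Lemma~\ref{lem:choquet}(2) it suffices to bound $M$, which we may assume positive.

As in the Boolean case~\cite{chierichetti}, duality gives weights $\lambda_A$ that annihilate all modular functions, with $\sum|\lambda_A|=1$ and $\sum\lambda_Ag(A)=M$. Twice their positive and negative parts are the distributions of two random events with the same mean, whose expected values of $g$ differ by $2M$. With probability $1/2$, replace each of them by a uniformly chosen one of the sets $U_1,\ldots,U_h$ from Lemma~\ref{lem:height}. We obtain $\bA$ and $\bB$ with a common mean $m$ such that
\[
\EE g(\bA)-\EE g(\bB)=M,\qquad m(y)-m(x)\ge\frac1{2h}\quad\text{whenever }x<y .
\]
For a word $w$ of length $k$, put $\Delta_w=\EE g(\bA_w)-\EE g(\bB_w)$. Then $\Delta_w\le2M$, and $\EE_w\Delta_w\ge M-k\eps$ by Lemma~\ref{lem:polar}(1).

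Call $w$ \emph{good} if the interval $Z_w=\{z:\delta<\pi_w(z)<1-\delta\}$ has length less than $1/(2h)$. By Lemma~\ref{lem:polar}(2) and Markov's inequality, each $z$ belongs to $Z_w$ with probability at most $6\rho^k$. So the expected length is at most $6\rho^k$, and $w$ fails to be good with probability at most $12h\rho^k$. Choose $k=O(\log2h)$ so that this is at most $1/8$.

Fix a good $w$, and let $Q^-=\{\pi_w(m)\ge1-\delta\}$ and $Q^+=\{\pi_w(m)>\delta\}$. The set $Q^+\setminus Q^-$ is an antichain, so the interval $[Q^-,Q^+]$ is Boolean. Write $A'=(A\cap Q^+)\cup Q^-$. By two uses of $\eps$-modularity, $g(A)$ is within $2\eps$ of
\[
g(A')+\big[g(A\cup Q^+)-g(Q^+)\big]+\big[g(A\cap Q^-)-g(Q^-)\big].
\]
The random events $\bA_w'$ and $\bB_w'$ have the same mean. By the Kalton--Roberts theorem, their expected values of $g$ differ by at most $90\eps$. For both $\bA_w$ and $\bB_w$, Lemma~\ref{lem:sorting} bounds the expectation of the first bracket, and its dual bounds that of the second. Therefore $\Delta_w\le24\delta M+O(\eps\log\log4s)$.

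Averaging over all $w$ gives $M-k\eps\le M/4+0.24M+O(\eps\log\log4s)$, as required.
\end{proof}

It follows that instability does not depend on our choice of axioms.

\begin{corollary}\label{cor:local}
On any $k$ events of any lattice, an $\eps$-probability is within $O(\eps\log2k)$ of some probability function. Consequently, if $L$ is unstable, then for all $k$ and $\eta>0$ there is $f$ with $d(f)\ge\frac12-\eta$ which, on each set of $k$ events, is within $\eta$ of some probability function.
\end{corollary}

\begin{proof}
The sublattice generated by $k$ events has at most $2^k$ states and height at most $k+1$. Its probability functions extend to $L$, because its states do. This proves the first claim by Proposition~\ref{prop:loglog}. For the second, use case 2 of Theorem~\ref{thm:dichotomy} with $\eps$ small.
\end{proof}

\subsection{Information orders}

Fix a finite matrix over a finite signature, with set of values $W$ and designated set $D$, where $\emptyset\ne D\ne W$. We assume that it is \emph{standard}: $a\land b$ is designated exactly when both $a$ and $b$ are, and $a\lor b$ exactly when at least one is. Its logic is distributive.

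Each assignment $u\in W^n$ determines a state of $\LL_n$. There are at most two further states, which come from the adjoined bounds. Write $u\preceq v$ if every formula designated under $u$ is designated under $v$, and $u\prec v$ if in addition $v\not\preceq u$.

\begin{definition}\textbf{(Information order)}
A relation $R\subseteq W^2$ is \emph{persistent} if $\varphi(\bar a)\in D$ implies $\varphi(\bar b)\in D$, for every formula $\varphi$ and all tuples with $a_iRb_i$ for each $i$. A \emph{loop} of $R$ is a value $a$ with $aRa$. An \emph{information order} is a transitive persistent relation $E$ such that:
\begin{enumerate}
\item the converse $E^{-1}$ is not persistent;
\item whenever $cEd$, there are loops $a,e,b$ with $a\,E\,c\,E\,e\,E\,d\,E\,b$.
\end{enumerate}
\end{definition}

We require neither reflexivity nor antisymmetry. The basic example is the order $\sqsubseteq$ used in Corollary~\ref{cor:fde}.

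\begin{obs}\label{obs:persistent}
Subsets and compositions of persistent relations are persistent. Substituting variables for variables shows that $u\preceq v$ if and only if $R(u,v)=\{(u_i,v_i):i\in[n]\}$ is persistent. Finally, $R$ is persistent if and only if the subalgebra of $W^2$ that it generates is disjoint from $D\times(W\setminus D)$. So the existence of an information order is decidable.
\end{obs}

\begin{lemma}\label{lem:order-cube}
If there is an information order, then there is one, $E$, with loops $aEb$ such that $E\cup\{(b,a)\}$ is not persistent. In that case $\LL_n$ and $\LL$ have an $N$-cube whenever $N\ge4$ and $n\ge N+|W|^2$.
\end{lemma}

\begin{proof}
Let $E$ be a maximal information order. Suppose that $aEb$ are loops and that $R=E\cup\{(b,a)\}$ is persistent. Condition 2 holds for $R$, so $R\subseteq R^2\subseteq R^3\subseteq\cdots$. The transitive closure of $R$ is therefore a power of $R$, and is persistent. It inherits conditions 1 and 2, so maximality gives $bEa$. If this happened for all loops $aEb$, then $cEd$ would imply $d\,E\,b\,E\,a\,E\,c$, with $a,b$ as in condition 2. Then $E$ would be symmetric, contrary to condition 1. This proves the first claim.

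Fix $a,b$ as in that claim. We define assignments $u_S$ for $S\subseteq[N]$. For $i\in[N]$, coordinate $i$ is $b$ if $i\in S$ and $a$ otherwise. For each pair $cEd$, choose loops $a',e,b'$ by condition 2, and add a coordinate with the values
\[
a',\ c,\ e,\ \ldots,\ e,\ d,\ b'\qquad\text{for}\qquad|S|=0,\ 1,\ 2,\ \ldots,\ N-2,\ N-1,\ N .
\]
All other variables receive $a$. If $S\subsetneq T$, then $R(u_S,u_T)\subseteq E$, so $u_S\preceq u_T$. On the other hand, $R(u_{\{i\}},u_{[N]\setminus\{i\}})$ contains $E\cup\{(b,a)\}$, so it is not persistent.
\end{proof}

Next we need Simon's factorization forest theorem~\cite{simon}. For every finite semigroup there is $q$ such that each nonempty word over it is the frontier of an ordered tree of depth at most $q$, in which the children of any node with more than two children all evaluate to the same idempotent. Hence, for $r\ge3$, a word of length at least $r^q$ has $r$ consecutive nonempty factors with the same idempotent product.

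\begin{lemma}\label{lem:chains}
There is $q$, depending only on the matrix, such that every chain $u^0\prec\cdots\prec u^m$ in $W^n$ has $m<(|W|n+1)^q$. If there is no information order, then $m<3^q$.
\end{lemma}

\begin{proof}
Apply Simon's theorem to the semigroup of persistent relations and the word with letters $R(u^{i-1},u^i)$. If $r\ge3$ and $m\ge r^q$, we obtain a subchain $v^0\prec\cdots\prec v^r$ and a persistent $E=E^2$ that contains every $R(v^{i-1},v^i)$. In particular, $E$ is transitive.

Call step $i$ \emph{irreversible at coordinate $j$} if $(v^i_j,v^{i-1}_j)\notin E$. Every step is irreversible somewhere, since $v^i\not\preceq v^{i-1}$. After such a step, coordinate $j$ never again takes the value $v^{i-1}_j$: a return to it would give $(v^i_j,v^{i-1}_j)\in E$. So each coordinate has at most $|W|$ irreversible steps, and $r\le|W|n$. This gives the first bound.

For the second, suppose that $m\ge3^q$ and take $r=3$. Let $E'$ be the restriction of $E$ to the intersection of its domain and its range. It is transitive and persistent. It contains $R(v^1,v^2)$, so its converse is not persistent. Since $E=E^k$ for all $k\ge1$, each pair $cEd$ is joined by an $E$-path that repeats a value. Thus $c\,E\,e\,E\,d$ for some loop $e$. If $cE'd$, apply this to a pair ending at $c$, to $(c,d)$, and to a pair starting at $d$. All loops of $E$ are loops of $E'$, so condition 2 holds. Hence $E'$ is an information order.
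\end{proof}

\begin{theorem}\label{thm:finite}
Consider the logic of a standard finite matrix over a finite signature. There are positive constants $c,C,n_0$, depending only on the matrix, for which the following holds.
\begin{enumerate}
\item If there is no information order, then $\omega_\LL(\eps)\le C\eps$ and $\omega_{\LL_n}(\eps)\le C\eps$ for all $n$ and all $\eps>0$.
\item If there is an information order, then for all $\eps>0$ we have $\omega_\LL(\eps)\ge1/2$, and
\[
c\min\{1,\eps\log n\}\ \le\ \omega_{\LL_n}(\eps)\ \le\ C\min\{1,\eps\log n\}\qquad(n\ge n_0).
\]
\end{enumerate}
It is decidable from the truth tables which case holds.
\end{theorem}

\begin{proof}
In case 1 the heights are bounded by Lemma~\ref{lem:chains}. Apply Lemma~\ref{lem:height} and Observation~\ref{obs:book}.

In case 2 the lower bounds follow from Lemma~\ref{lem:order-cube} and Proposition~\ref{prop:cube}. For the upper bound, $\LL_n$ has at most $|W|^n+2$ states, and its height is polynomial in $n$ by Lemma~\ref{lem:chains}. So Proposition~\ref{prop:loglog} gives $O(\eps\log n)$, while $\omega_{\LL_n}\le1$ trivially. Decidability was noted in Observation~\ref{obs:persistent}.
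\end{proof}

Two familiar properties each suffice to settle the question.

\begin{corollary}\label{cor:implication}
If the logic of a standard finite matrix has a definable connective $\to$ with $\vdash\varphi\to\varphi$ and $\varphi,\varphi\to\psi\vdash\psi$, then case 1 of Theorem~\ref{thm:finite} holds.
\end{corollary}

\begin{proof}
Otherwise take $E,a,b$ from Lemma~\ref{lem:order-cube}. There are a formula $\varphi(\bar z,y)$ and tuples $\bar c,\bar d$, related coordinatewise by $E$, with $\varphi(\bar c,b)\in D$ and $\varphi(\bar d,a)\notin D$. By persistence, $\varphi(\bar d,b)\in D$. The formula $\varphi(\bar z,y)\to\varphi(\bar z,y')$ is designated at $(\bar c,a,a)$, and hence at $(\bar d,b,a)$. Modus ponens gives $\varphi(\bar d,a)\in D$, a contradiction.
\end{proof}

A \emph{unary polynomial} is a map $W\to W$ obtained from a formula by fixing the values of all its variables but one. If each such map has a fixed point, then every sentence defined from itself and from parameters, such as the Liar, can be given a value, as in Kripke's theory of truth~\cite{kripke}.

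\begin{corollary}\label{cor:liar}
If every unary polynomial of a standard finite matrix has a fixed point, then case 2 of Theorem~\ref{thm:finite} holds.
\end{corollary}

\begin{proof}
Let $aEb$ mean that every unary polynomial designated at $a$ is designated at $b$. This relation is reflexive and transitive. Changing one argument at a time shows that it is persistent. It remains to show that $E^{-1}$ is not.

If $E^{-1}$ were persistent then, being reflexive, it would be contained in $E$. For $a\notin D$ and $b\in D$, the identity map shows that $bEa$ fails. So $aEb$ would fail too, and some polynomial $\tau_{ab}$ would be designated at $a$ but not at $b$. Then $\bigvee_{a\notin D}\bigwedge_{b\in D}\tau_{ab}$ would be designated exactly at the undesignated values, and would have no fixed point.
\end{proof}

\section{Final Remarks}\label{sec:final}

All distributive logics share the exact correspondence between Carnapian axioms and measures. Once errors are allowed they fall into two classes, separated by the gap between $O(\eps\log(1/\eps))$ and $1/2$. Among standard finite matrices, a reflexive and detachable implication guarantees stability, while a solution to every Liar-like equation excludes it. In the unstable finite-valued case the failure sets in slowly: over $n$ variables, the worst sure loss tends to zero exactly when $\eps=o(1/\log n)$.

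Two questions remain open. First, classical logic, $LC$ and intuitionistic logic exhibit three different behaviours. We do not know which intermediate logics are stable, or whether some logic has a rate strictly between $\eps$ and $\eps\log(1/\eps)$. Second, many logics of evidence and truth are given by finite non-deterministic matrices. Theorem~\ref{thm:dichotomy} applies to them whenever they are distributive, but our decision procedure does not.

\end{document}
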